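# Asymptotically Optimal Binary Compressed Sensing Matrices at a Fixed Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Li, Kpalma and Ronsin proposed that the regular binary matrix of girth larger than 4 and largest column degree has nearly the best restricted isometry constant (RIC), with nearly the fewest nonzero entries. This paper determines the asymptotic optimum over all column-normalized $M\times N$ binary matrices, regular or not, when $N/M\to C>1$. Put
$$F(C)=\min_{j=1,2,\dots}\frac{C+j-1}{\sqrt{Cj}} .$$
Suppose that $k\ge2$ and $\limsup k/\sqrt M<(C-1)/(2F(C))$. If $C>1+\sqrt2$, suppose also that $k/\log^2M\to\infty$. Then the least RIC of order $k$ is $(F(C)+o(1))(k-1)/\sqrt M$. The least average column degree that attains it asymptotically is $(1+o(1))\sqrt{jM/C}$, where $j$ is the smallest minimizer above. In this range, matrices of girth larger than 4 can be asymptotically optimal if and only if $C\le1+\sqrt2$.

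**Index Terms**

binary matrix, column degree, compressed sensing, girth, irregular matrix, restricted isometry property.

## I. Introduction

Compressed sensing recovers a sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A$ has $M<N$ rows. A standard measure of the quality of $A$ is its restricted isometry constant $\delta_k(A)$ [2], the least $\delta\ge0$ such that
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2 \tag{1}$$
for every $x$ with at most $k$ nonzero entries. When this constant is small, $A$ has the restricted isometry property (RIP). For example, $\delta_{2k}<0.4652$ guarantees that $\ell_1$-minimization recovers all $k$-sparse vectors [3]. Binary matrices are cheap to store and apply, so it is natural to ask which binary matrix of a given size has the least RIC.

Most binary constructions bound the RIC through the largest correlation between two columns [4], [5]. Others come from LDPC codes [6]. Liu, Xia and Dai [7] construct matrices of asymptotically least coherence among column-regular matrices of girth larger than 4. Lotfi and Vidyasagar [8] show that girth six is preferable to larger girth for a sufficient null space condition. In the opposite direction, Chandar [9] proved that binary RIP matrices need order $k^2$ rows, Nelson and Nguyễn [10] bounded the column sparsity of RIP matrices from below, and Allen-Zhu et al. [11] found the number of rows needed by nonnegative matrices up to logarithmic factors. These lower bounds do not give the leading constant. At a fixed ratio $N/M$, it is this constant that separates the competing constructions.

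The closest work is that of Lu, Li, Kpalma and Ronsin [1]. Their Theorem 4 calls the regular matrix of girth larger than 4 and largest degree $d_{\max}$ near-optimal. Its proof compares upper estimates of the RIC. The authors point out three limitations: the comparison with degrees above $d_{\max}$ is conditional, the estimates need not be attained, and irregular matrices are not covered.

This paper replaces that comparison by matching lower and upper bounds on the RIC itself. Under the assumptions on $k$ given in the abstract, and for $N/M\to C>1$, we prove
$$\min_A\delta_k(A)=(F(C)+o(1))\frac{k-1}{\sqrt M},$$
where the minimum runs over all column-normalized binary matrices. We also find the least number of nonzero entries needed to attain it. For $C\le1+\sqrt2$ we have $F(C)=\sqrt C$, and the column-regular matrix of girth larger than 4 and degree $d_{\max}$ is asymptotically optimal in both respects. For larger $C$, an asymptotically optimal matrix must contain 4-cycles. The gain over girth larger than 4 is a factor $\sqrt C/F(C)$, which exceeds $\sqrt C/2$.

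The lower bound tests the matrix on the columns that meet one row, as in [9], [10]. For regular matrices, the additional ingredient is the integrality of row overlaps, in the spirit of Johnson's bound [12]. For irregular matrices we replace integrality by a sharp inequality between three norms. The upper bound samples rows from a graph of Füredi [13]. Its main step shows that no large set of columns is asymptotically worse than a set of columns meeting one row.

Section II gives the definitions and four lemmas. Section III states the lower bounds and the construction in Theorems 1–3, and derives the optimum in Theorem 4. Section IV gives numerical values and an explicit example, and Section V concludes. Theorems 1–3 are proved in the appendices.

## II. Fundamentals of Binary Matrices

Throughout, $M\to\infty$ and $N/M\to C$, where $C>1$ is fixed. The matrix $A$ and the order $k$, with $2\le k\le N$, may depend on $M$. A prime denotes transposition, $J$ is an all-ones matrix, and $\|\cdot\|$ applied to a matrix is the spectral norm.

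**Definition 1 (Binary matrix).** A binary matrix $A$ is obtained from a $\{0,1\}$ matrix without zero columns by normalizing each column in $\ell_2$. If column $i$ has $d_i$ nonzero entries, they equal $d_i^{-1/2}$, and $d_i$ is its *degree*. Put $d_{\min}=\min_i d_i$. The matrix is *column-regular* if all $d_i$ are equal.

**Definition 2 (Girth).** A binary matrix has girth $g>4$ if any two columns share at most one row. Equivalently, any two rows share at most one column. We write $d_{\max}$ for the largest degree of a column-regular $M\times N$ matrix with $g>4$.

Unlike [1], we do not require equal row degrees, which avoids divisibility conditions on $M$ and $N$. Counting pairs of rows gives $Nd_{\max}(d_{\max}-1)\le M(M-1)$, so
$$d_{\max}\le(1+o(1))\sqrt{M/C}. \tag{2}$$

Let $H=A'A-I$, and let $H_T$ be its principal submatrix on $T$. The matrix $H$ is entrywise nonnegative and has zero diagonal. By the Perron–Frobenius theorem,
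$$\delta_k(A)=\max_{|T|=k}\|H_T\|=\max_{|T|=k}\lambda_{\max}(H_T). \tag{3}$$

**Definition 3 (Optimal index and degree).** For $c\ge1$, let
$$F(c)=\min_{j=1,2,\dots}\frac{c+j-1}{\sqrt{cj}}, \tag{4}$$
and let $j(c)$ be the smallest minimizer. Put $d_*=\sqrt{j(C)M/C}$. Let $h$ be the function on $[1,\infty)$ that equals $m^{1/3}$ at each integer $m$ and is affine between consecutive integers. Put
$$\Phi(c,s)=\frac{c+s-1}{\sqrt{c\,h(s)^3}}\qquad(c,s\ge1).$$

**Lemma 1 (The function $F$).** The index $j(c)$ is the least positive integer $j$ with $c\le1+\sqrt{j(j+1)}$. The minimizer in (4) is unique unless equality holds here, and $j(c)<c$ for $c>1$. The function $F$ is continuous, strictly increasing and less than 2. Finally, $\Phi(c,s)\ge F(c)$, with equality only if $s$ is an integer minimizer in (4).

*Proof:* The $j$th term in (4) is at most the next one exactly when $c-1\le\sqrt{j(j+1)}$, and the two are equal exactly when equality holds. Hence $F$ equals the $j$th term on
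$$\big[\,1+\sqrt{j(j-1)},\ 1+\sqrt{j(j+1)}\,\big].$$
On this interval $c\ge j$, strictly if $c>1$, and the $j$th term is strictly increasing in $c$. For integer $c$, the choice $j=c$ gives $F(c)<2$, and monotonicity extends this to all $c$.

The function $s\mapsto c+s-1-F(c)\sqrt c\,h(s)^{3/2}$ is nonnegative at the integers and strictly concave between consecutive integers. This proves the last claim. ■

**Lemma 2 (Change of order; Koiran and Zouzias [14, Theorem 1]).** For a matrix with unit columns and $2\le k\le m\le N$,
$$\frac{\delta_m}{m-1}\le\frac{\delta_k}{k-1}.$$

*Proof:* Let $z$ be supported in an $m$-set. Average $|z_S'Hz_S|\le\delta_k\|z_S\|_2^2$ over its $k$-subsets $S$. Since $H$ has zero diagonal, this gives $\frac{k(k-1)}{m(m-1)}|z'Hz|\le\delta_k\frac km\|z\|_2^2$. ■

The next lemma is a variant of Maurey's sampling argument; compare the transfer principle in [15]. Large coordinates are treated separately so that the leading constant is preserved.

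**Lemma 3 (Vectors that are not sparse).** For every nonnegative $w\in\mathbb R^N$ there is a partition $P\cup Q$ of its support such that
$$w'Hw\le\big(1+(k-1)^{-1/2}\big)\,\delta_k\left(\frac{\|w_Q\|_1^2}{k-1}+2\|w_P\|_2^2\right). \tag{5}$$

*Proof:* If $w$ is $k$-sparse, take $Q=\emptyset$. Otherwise put $m=k-1$, and choose $\tau>0$ so that the numbers $\pi_i=\min(1,w_i/\tau)$ sum to $m$. Let $P=\{i:w_i\ge\tau\}$ and $Q=\{i:0<w_i<\tau\}$.

Form a random set $S$ by including each $i$ independently with probability $\pi_i$. Put $z_i=w_i/\pi_i$ on $S$ and $z_i=0$ elsewhere. Then $\mathbb E\,z'Hz=w'Hw$, and Lemma 2 gives
$$z'Hz\le\delta_k\max\{1,(|S|-1)/m\}\,\|z\|_2^2 .$$
Conditionally on $i\in S$, the variable $|S|-1$ has mean and variance at most $m$. The conditional expectation of the maximum is therefore at most $1+m^{-1/2}$. Hence
$$w'Hw\le(1+m^{-1/2})\,\delta_k\sum_{i\in P\cup Q}\frac{w_i^2}{\pi_i}
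=(1+m^{-1/2})\,\delta_k\big(\|w_P\|_2^2+\tau L\big),$$
where $L=\|w_Q\|_1$. Since $m\tau=|P|\tau+L$, we have $L\le m\tau$ and
$$\tau L=\frac{L^2}{m}+\frac{|P|\tau L}{m}\le\frac{L^2}m+|P|\tau^2\le\frac{L^2}m+\|w_P\|_2^2.\qquad■$$

The last lemma sharpens Hölder's inequality, which would give $s^{1/3}$ in place of $h(s)$. It is a polygonal bound of the kind introduced by Harremoës and Topsøe [16]. The joint range of two Rényi entropies, which underlies such bounds, is described in [17]. We give a direct proof.

**Lemma 4 (Three norms).** Let $v^t$ be finitely many nonnegative vectors. Suppose that $\sum_t\|v^t\|_2^2=e$ and $\sum_t\|v^t\|_1^2=se$, with $s\ge1$. Then
$$\sum_t\|v^t\|_{3/2}^2\le e\,h(s).$$

*Proof:* Let $\alpha s+\beta$ be an affine piece of $h$ that is valid at the given $s$. Then $\alpha,\beta>0$, and by concavity $m^{1/3}\le\alpha m+\beta$ for all positive integers $m$. It suffices to prove
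$$\|v\|_{3/2}^2\le\alpha\|v\|_1^2+\beta\|v\|_2^2\qquad(v\ge0) \tag{6}$$
and to sum over $t$.

Let $v$ maximize the ratio of the left side of (6) to the right side on the simplex, and let $\Lambda$ be the maximum. Suppose that two positive coordinates $a^2$ and $b^2$ of $v$ differ, where $a,b>0$. Replace them by $a^2+\theta$ and $b^2-\theta$. Let $\varphi(\theta)$ be the left side of (6) minus $\Lambda$ times the right side. Then $\varphi$ has a local maximum at 0.

Put $\sigma=\sum_iv_i^{3/2}$. From
$$0=\varphi'(0)=2\sigma^{1/3}(a-b)-2\Lambda\beta(a^2-b^2)$$
we get $\Lambda\beta=\sigma^{1/3}/(a+b)$. Consequently
$$\varphi''(0)=\sigma^{-2/3}(a-b)^2+\sigma^{1/3}\Big(\frac1a+\frac1b-\frac4{a+b}\Big)>0,$$
a contradiction. So $v$ is constant on its support. If the support has size $m$, then $\Lambda=m^{1/3}/(\alpha m+\beta)\le1$. ■

## III. Binary Matrices for Compressed Sensing

### A. RIP of an arbitrary binary matrix

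The lower bounds hold under either of two hypotheses.

- **(H1)** $\limsup\big(2\delta_k(A)+1/d_{\min}\big)<C$.
- **(H2)** $A$ is column-regular and $\delta_k(A)<1$.

Hypothesis (H1) holds for every degree distribution if $\limsup\delta_k(A)<(C-1)/2$.

**Theorem 1 (Lower bound on the RIC).** Let $A$ be a sequence of binary matrices satisfying (H1) or (H2). Then
$$\delta_k(A)\ge(F(C)-o(1))\frac{k-1}{\sqrt M}. \tag{7}$$
If in addition $g>4$, then (7) holds with $\sqrt C$ in place of $F(C)$.

*Proof:* See Appendix A. ■

**Theorem 2 (Degrees in the case of equality).** Let $A$ satisfy (H1) or (H2), and suppose that $\delta_k(A)\le(F(C)+o(1))(k-1)/\sqrt M$. Then $A$ has at least $(1-o(1))Nd_*$ nonzero entries. If the minimizer in (4) at $c=C$ is unique, then all but $o(N)$ columns have degree $(1+o(1))d_*$.

*Proof:* See Appendix B. ■

### B. RIP of sampled Füredi matrices

Fix an integer $j$ with $1\le j<C$. Let $p$ be the least prime such that $j\mid p-1$ and $(p^2-1)/j\ge N$. By the prime number theorem for arithmetic progressions, $p=(1+o(1))\sqrt{jN}$.

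Let $U\subset\mathbb F_p^*$ be the subgroup of order $j$. Let $V$ be the set of orbits of $\mathbb F_p^2\setminus\{0\}$ under multiplication by $U$, so that $|V|=(p^2-1)/j$. Following Füredi [13], call $u,i\in V$ incident if $u\cdot i\in U$. This does not depend on the representatives.

Index the columns by any $N$ elements of $V$, and take the following $M$ rows.

1. For each of the $p+1$ lines through the origin, take the indicator of the columns lying on that line.
2. Choose $M-p-1$ elements $u\in V$ uniformly without replacement. For each, take the indicator of the columns incident with $u$.

Normalize the columns and call the result $A^{(j)}$.

**Theorem 3 (Upper bound on the RIC).** Any two columns of $A^{(j)}$ share at most $j$ rows. On an event of probability $1-o(1)$, the following statements also hold.

1. All column degrees are $(1+o(1))\sqrt{jM/C}$.
2. If $k/\log^2M\to\infty$, then, uniformly over $|T|=k$,
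$$-\Big(\frac12+o(1)\Big)\frac{k}{\sqrt{jN}}\le\lambda_{\min}(H_T)\le\lambda_{\max}(H_T)\le(C+j-1+o(1))\frac{k}{\sqrt{jN}} . \tag{8}$$
3. Delete nonzero entries until every column has degree $d_{\min}$, and renormalize. The resulting column-regular matrix still satisfies statement 1 and the upper bound in (8).

*Proof:* See Appendix C. ■

For $j\ge2$, the upper bound in (8) is stronger than the bound obtained from the maximal overlap $j$, which has $Cj$ in place of $C+j-1$. For $j=1$, statement 3 and (2) show that
$$d_{\max}=(1+o(1))\sqrt{M/C}. \tag{9}$$

### C. Main result: the optimal binary matrix

Let $\delta_k^*(M,N)$ be the minimum of $\delta_k(A)$ over all $M\times N$ binary matrices. Call a sequence $A$ *asymptotically optimal* if $\delta_k(A)=(1+o(1))\delta_k^*(M,N)$.

**Theorem 4 (Optimal binary matrix).** Let $N/M\to C>1$, let $k\ge2$, and suppose that
$$\limsup\frac{k}{\sqrt M}<\frac{C-1}{2F(C)}. \tag{10}$$
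If $C>1+\sqrt2$, suppose also that $k/\log^2M\to\infty$. Then:

1. $\delta_k^*(M,N)=(F(C)+o(1))(k-1)/\sqrt M$.
2. Every asymptotically optimal sequence has at least $(1-o(1))Nd_*$ nonzero entries. Some asymptotically optimal sequence is column-regular of degree $(1+o(1))d_*$.
3. If $C\le1+\sqrt2$, every sequence of column-regular matrices with $g>4$ and degree $d_{\max}$ is asymptotically optimal. If $C>1+\sqrt2$, no sequence with $g>4$, regular or irregular, is asymptotically optimal.

The same statements hold within the class of column-regular matrices if (10) is replaced by $\limsup k/\sqrt M<1/F(C)$.

*Proof:* First let $C\le1+\sqrt2$. Then $j(C)=1$ and $F(C)=\sqrt C$. A column-regular matrix with $g>4$ and degree $d_{\max}$ has all entries of $H$ at most $1/d_{\max}$, so $\delta_k\le(k-1)/d_{\max}$. By (9), this is $(F(C)+o(1))(k-1)/\sqrt M$, and $d_{\max}=(1+o(1))d_*$.

If $C>1+\sqrt2$, apply Theorem 3 with $j=j(C)$, which is less than $C$ by Lemma 1. By (3), it gives the same upper bound with a column-regular matrix of degree $(1+o(1))d_*$.

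By this upper bound and (10), every asymptotically optimal sequence has $\limsup\delta_k<(C-1)/2$, and so satisfies (H1). Theorem 1 now gives statement 1, and Theorem 2 gives statement 2. For $C>1+\sqrt2$ we have $F(C)<\sqrt C$, so the last part of Theorem 1 completes statement 3.

In the column-regular variant, the upper bound is eventually below 1, and (H2) takes the place of (H1). ■

Condition (10) says that the optimal RIC stays below $(C-1)/2$. At $C=2$, the ratio used in the experiments of [1], this includes the recovery threshold $0.4652$. For $C\ge3$ it includes every fixed RIC below 1.

The estimates in the appendices of [1] use a rescaled constant in place of (1), namely
$$\tilde\delta_k=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-},$$
where $\lambda_+$ and $\lambda_-$ are the largest and smallest eigenvalues of $A_T'A_T$ over all $|T|=k$. For this constant we obtain bounds that are close but do not match.

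**Corollary 1 (Rescaled constant).** Let $k/\log^2M\to\infty$, $k=o(\sqrt M)$ and $j=j(C)$. Then, over all binary matrices,
$$(C+j-1-o(1))\frac{k}{2\sqrt{jN}}\le\min_A\tilde\delta_k(A)\le\Big(C+j-\frac12+o(1)\Big)\frac{k}{2\sqrt{jN}} .$$

*Proof:* By (3), $\lambda_+=1+\delta_k$, while $\lambda_-\le1$. Thus $\tilde\delta_k\ge\delta_k/(2+\delta_k)$, and Theorem 4 gives the lower bound. The upper bound follows from (8). ■

In this range, the estimate $(3k-2)/(4d_{\max}+k-2)$ of [1] equals $(3C/2+o(1))\,k/(2\sqrt N)$. Already with $j=1$, (8) replaces $3C/2$ by $C+1/2$, which is smaller for every $C>1$.

## IV. Numerical Illustration

### A. Optimal constant and degree

Table I evaluates the formulas above; it does not report simulations. The last two rows are coefficients of $(k-1)/\sqrt M$. The optimal degree is asymptotic to $\sqrt{j(C)}\,d_{\max}$.

**Table I.** Leading constant of the least RIC.

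| $C$ | 1.5 | 2 | $1+\sqrt2$ | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|---|
| $j(C)$ | 1 | 1 | 1 | 2 | 3 | 7 | 15 |
| $g>4$: $\sqrt C$ | 1.225 | 1.414 | 1.554 | 1.732 | 2.000 | 2.828 | 4.000 |
| all binary: $F(C)$ | 1.225 | 1.414 | 1.554 | 1.633 | 1.732 | 1.871 | 1.936 |

### B. An explicit regular matrix that beats girth larger than 4

Let $q$ be a large prime power. Index the rows by $\mathbb F_q^2$. Index the columns by the graphs of the polynomials $a_2X^2+a_1X+a_0$, with $a_2$ restricted to three values. This submatrix of DeVore's matrix [4] has $C=3$, column degree $q$ and row degree $3q$.

Two columns share at most one row if they have the same $a_2$, and at most two otherwise. Let $z\ge0$ be a $k$-sparse unit vector, and let $y_1,y_2,y_3$ be its sums over the three classes. Then
$$q\,z'Hz\le2(y_1+y_2+y_3)^2-(y_1^2+y_2^2+y_3^2)-1\le\tfrac53k-1 .$$
For $k\ge12$ this gives $\delta_k\le\frac{19}{11}(k-1)/q$, and $\frac{19}{11}<\sqrt3$. For $k\le q/2$ it also gives $\delta_k\le 5/6$, so any matrix that does as well satisfies (H1). By Theorem 1, for large $q$ and $12\le k\le q/2$, this matrix has a smaller RIC than every binary matrix of the same size with $g>4$.

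## V. Conclusion

For $N/M\to C>1$ and the orders covered by Theorem 4, the least RIC of a binary matrix and the least number of nonzero entries attaining it are now known up to a factor $1+o(1)$. Irregularity gives no asymptotic gain, and girth larger than 4 is optimal exactly up to $C=1+\sqrt2$.

Several questions are not settled here. They include orders $k=O(\log^2M)$ when $C>1+\sqrt2$, the unrestricted optimum beyond (10), and the exact leading constant in Corollary 1. Our optimal matrices for $C>1+\sqrt2$ are random, and an explicit choice of their rows would also be of interest.

## Appendix A
## Proof of Theorem 1

*1) Reduction to large $k$.* Put $\nu=\sqrt M\,\delta_k/(k-1)$. To bound $\liminf\nu$ from below, we may pass to a subsequence on which $\nu$ is bounded. Whenever $k<M^{1/4}$, replace $k$ by $\lceil M^{1/4}\rceil$. By Lemma 2 this does not increase $\nu$. The new RIC is $O(M^{-1/4})$, so (H1) or (H2) remains true. We may therefore assume $k\to\infty$. Put
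$$\Delta=\big(1+(k-1)^{-1/2}\big)\delta_k,\qquad\mu=\frac{\Delta}{k-1}=(1+o(1))\frac{\nu}{\sqrt M}.$$

*2) The test vector.* For a row $r$, let $c_r=\sum_iA_{ri}^2$. These numbers have average $N/M$. Consider any sequence of rows $r$ with
$$\liminf c_r\ge C. \tag{11}$$
Such sequences exist. Write $c=c_r$ and $w_i=A_{ri}$.

Under (H1), take $P,Q$ from Lemma 3 and put $\kappa=\max\{1,\,2\Delta+1/d_{\min}\}$.

Under (H2), let $d$ be the column degree and $m=cd$ the number of nonzero entries of $w$. For large $M$ we have $m\ge d+1$. The corresponding columns have pairwise inner products at least $1/d$, so $\delta_m\ge(m-1)/d\ge1$, and hence $k<m$. Lemma 2 gives $w'Hw\le\mu m\|w\|_2^2=\mu\|w\|_1^2$. In this case take $P=\emptyset$, $Q=\operatorname{supp}w$ and $\kappa=1$.

In both cases $\limsup\kappa<C$ and, with $L=\|w_Q\|_1$,
$$w'Hw\le\mu L^2+2\Delta\sum_{i\in P}d_i^{-1}. \tag{12}$$

*3) A lower bound on $L$.* For each row $t\ne r$, let $v^t=(A_{ri}A_{ti})_{i\in Q}$. Coordinate $i$ equals $1/d_i$ for exactly $d_i-1$ rows $t\neq r$, and is zero for the others. Define $e$ and $s\ge1$ by
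$$e=\sum_{t\ne r}\|v^t\|_2^2,\qquad se=\sum_{t\ne r}\|v^t\|_1^2,$$
with $s=1$ if $e=0$. Then
$$c-e=\sum_{i\in Q}d_i^{-2}+\sum_{i\in P}d_i^{-1}\ge0. \tag{13}$$

All terms in $w'Hw=\sum_t\sum_{i\ne l}w_iw_lA_{ti}A_{tl}$ are nonnegative. Keep all terms with $t=r$, and the terms with $t\ne r$ and $i,l\in Q$. This gives
$$w'Hw\ge c^2-\sum_{i\in P\cup Q}d_i^{-2}+(s-1)e .$$
Combining this with (12) and (13), we obtain
$$\mu L^2\ge c^2+(s-1)e-\kappa(c-e)=e(c+s-1)+(c-e)(c-\kappa). \tag{14}$$

For large $M$ we have $c-\kappa\ge\gamma c$ with a constant $\gamma>0$. So (14) has two consequences:
$$\mu L^2\ge e(c+s-1),\qquad\mu L^2\ge\gamma c^2. \tag{15}$$
Since $\mu\to0$, the second shows that $c=o(L)$.

*4) An upper bound on $L$.* By Hölder's inequality and Lemma 4,
$$L=\sum_{i\in Q}d_i^{-3/2}+\sum_{t\ne r}\|v^t\|_{3/2}^{3/2}
\le c+M^{1/4}\Big(\sum_{t\ne r}\|v^t\|_{3/2}^2\Big)^{3/4}
\le c+M^{1/4}\big(e\,h(s)\big)^{3/4}.$$
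As $c=o(L)$, it follows that $e>0$ and $L^2\le(1+o(1))\sqrt M\,(e\,h(s))^{3/2}$. With the first inequality in (15), this yields
$$\nu\ge(1-o(1))\sqrt{\frac ce}\;\Phi(c,s). \tag{16}$$

Now $e\le c$, and $\Phi(c,s)\ge F(c)\ge F(C)-o(1)$ by Lemma 1 and (11). This proves (7).

If $g>4$, each $v^t$ has at most one nonzero coordinate. Then $s=1$ and $\Phi(c,1)=\sqrt c$, which proves the second claim. ■

## Appendix B
## Proof of Theorem 2

Keep the notation of Appendix A. Now $\limsup\nu\le F(C)$, so no subsequence is needed, and this bound survives the reduction in step 1.

Take any sequence of rows satisfying (11). Since $F$ is strictly increasing, (16) and Lemma 1 force
$$c\to C,\qquad e\to C,\qquad\Phi(c,s)\to F(C).$$
Because $h(s)^3\le s$, the numbers $s$ are bounded. By Lemma 1, each of their limit points is a minimizer in (4) at $C$. In particular, $\liminf s\ge j$, where $j=j(C)$. Then (15) gives
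$$L^2\ge(1-o(1))\frac{C(C+j-1)\sqrt M}{F(C)}=(1-o(1))\,C^2d_* . \tag{17}$$
By the Cauchy–Schwarz inequality, the row has at least $|Q|\ge L^2/c\ge(1-o(1))Cd_*$ nonzero entries.

Applying this argument to the row with the largest $c_r$ shows that $\max_rc_r\to C$. The average of the $c_r$ also tends to $C$. Hence there is $\eta\to0$ such that all but $o(M)$ rows have $c_r\ge C-\eta$. Call these rows typical. The estimates above hold along every sequence of typical rows, and therefore uniformly over them. Summing over typical rows gives at least $(1-o(1))Nd_*$ nonzero entries.

Suppose now that the minimizer is unique, so that $s\to j$ for typical rows. Then
$$|Q|\le c+\sum_{t\ne r}\|v^t\|_1\le c+\sqrt{Mse}=(1+o(1))\,Cd_* .$$
Put $a=d_*^{-1/2}$. Together with (17), this gives
$$\sum_{i\in Q}(w_i-a)^2\le c-2aL+a^2|Q|\le o(1).$$
Also $\|w_P\|_2^2\le c-e=o(1)$.

Fix $\varepsilon>0$, and call column $i$ exceptional if $|d_i^{-1/2}-a|>\varepsilon a$. An exceptional $i\in Q$ satisfies $w_i\le(1+1/\varepsilon)|w_i-a|$. So the exceptional columns contribute $o(1)$ to $c_r$ in each typical row, and $O(1)$ in each other row. Every column contributes 1 to $\sum_rc_r$, so there are $o(M)$ exceptional columns. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ■

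## Appendix C
## Proof of Theorem 3

*1) Incidence counts.* Let $\mathcal L$ be the set of lines through the origin. For $u\in V\cup\mathcal L$, let $b_u\in\{0,1\}^N$ be the corresponding indicator, whether or not it is chosen as a row.

For a nonzero vector $i$, the condition $u\cdot i\in U$ has $jp$ vector solutions. For independent $i,l$, the conditions $u\cdot i,\,u\cdot l\in U$ have $j^2$ solutions. They have none if $i,l$ lie on one line but in different orbits. Finally, a line contains at most one orbit incident with a given $u\in V$. Passing to orbits gives three facts.

- **(a)** Each column lies in $p$ of the $b_u$ with $u\in V$, and in one with $u\in\mathcal L$.
- **(b)** Two columns on different lines lie together in exactly $j$ of the $b_u$ with $u\in V$. Two distinct columns on the same line lie together in none of these.
- **(c)** $b_u'b_v\le j$ for distinct $u,v\in V\cup\mathcal L$.

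By (b), two columns of $A^{(j)}$ share at most $j$ rows.

*2) The random choice.* Put $\rho=(M-p-1)/|V|$. Then $\rho\to1/C$, and $j\rho<1$ for large $M$. Let $\xi_u$, $u\in V$, be independent Bernoulli variables of mean $\rho$. The construction corresponds to conditioning on $\sum_u\xi_u=M-p-1$. This value is the mode of the sum, so it has probability at least $1/(|V|+1)$. It therefore suffices to exclude events of unconditional probability $o(1/N)$.

We use Hoeffding's inequality [18]: a sum of at most $m$ independent centered variables, each confined to an interval of length 1, exceeds $\lambda>0$ with probability at most $\exp(-2\lambda^2/m)$.

By (a), except with probability $2N\exp(-2p^{1/3})$, all columns satisfy $|d_i-1-\rho p|\le p^{2/3}$. Since $\rho p=(1+o(1))\sqrt{jM/C}$, this gives statement 1.

Next let $n\ge1$. Consider a list of columns $i_1,\dots,i_n,l_1,\dots,l_n$, with repetitions allowed, and signs $f_1,\dots,f_n,g_1,\dots,g_n$. Call $u\in V$ *private* to $(\alpha,\beta)$ if $i_\alpha\ne l_\beta$, the vector $b_u$ equals 1 at $i_\alpha$ and $l_\beta$, and it vanishes at the other $2n-2$ entries of the list. Put
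$$Z=\sum_{\alpha,\beta=1}^nf_\alpha g_\beta\sum_{u\text{ private to }(\alpha,\beta)}(\xi_u-\rho).$$
Each $u$ occurs at most once, and by (b) there are at most $jn^2$ terms. With $\varepsilon_n=\sqrt{2j\ln(2N)/n}$, Hoeffding's inequality gives $\Pr(Z>\varepsilon_nn^2)\le(2N)^{-4n}$. There are $(2N)^{2n}$ signed lists. Summing over $n$, we find that, except with probability $O(N^{-2})$,
$$Z\le\varepsilon_nn^2\quad\text{for all }n\text{ and all signed lists.} \tag{18}$$

Fix an outcome satisfying (18) and the degree estimate. The rest of the proof is deterministic.

*3) Decomposition of the Gram matrix.* Put
$$\theta=(k/\log^2M)^{1/6},\qquad n=\lceil\theta\log M\rceil,\qquad R=\theta\sqrt k .$$
Since $\theta\to\infty$,
$$\varepsilon_n\to0,\qquad nR=o(k),\qquad k^2/R^2=o(k). \tag{19}$$

Fix $T$ with $|T|=k$, and from now on restrict every $b_u$ to $T$. All estimates below are uniform in $T$. Let $m_u=\|b_u\|_1$ and $K^u=b_ub_u'-\operatorname{diag}(b_u)$. The off-diagonal part of the unnormalized Gram matrix on $T$ is
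$$K=\sum_{u\in V}\xi_uK^u+\sum_{u\in\mathcal L}K^u .$$
For $u\in V$ put $\omega_u=(1-m_u/k)^{2n-2}$, and define
$$W=\sum_{u\in V}\omega_u(\xi_u-\rho)K^u .$$
By (b), $\sum_{u\in V}K^u=j\big(J-I-\sum_{u\in\mathcal L}K^u\big)$. Hence
$$K=j\rho(J-I)+W+\sum_{u\in V\cup\mathcal L}\gamma_uK^u, \tag{20}$$
where $\gamma_u=(1-\omega_u)(\xi_u-\rho)$ for $u\in V$, and $\gamma_u=1-j\rho$ for $u\in\mathcal L$. In both cases $-\rho\le\gamma_u\le1-\rho$.

*4) The matrix $W$ is negligible.* Let $f,g\in\{-1,1\}^T$. Draw the $2n$ entries of a list independently and uniformly from $T$, and give them the signs $f(i_\alpha)$ and $g(l_\beta)$. Given that $i_\alpha\ne l_\beta$ both lie in $b_u$, the probability that $u$ is private to $(\alpha,\beta)$ is exactly $\omega_u$. The average of $Z$ is therefore $n^2k^{-2}f'Wg$.

By (18) and bilinearity, $|f'Wg|\le\varepsilon_nk^2$ for all $f,g\in[-1,1]^T$. We pass to the spectral norm by the usual 4-cycle estimate from the theory of cut norms [19]. The entries of $W$ are at most $j$ in absolute value. Applying the last bound to two columns of $W$ gives $|(W^3)_{il}|\le j^2\varepsilon_nk^2$. Thus
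$$\|W\|^4\le\operatorname{tr}W^4\le j^3\varepsilon_nk^4,$$
and $\|W\|=o(k)$.

*5) Only a few rows matter.* Let $X=\{u\in V\cup\mathcal L:m_u>R\}$. By (b), $\sum_{u\in V\cup\mathcal L}m_u(m_u-1)\le jk^2$. Hence $|X|\le2jk^2/R^2=o(k)$.

For $u\in V\setminus X$ we have $|\gamma_u|\le1-\omega_u\le2nR/k$. The sum of these terms in (20) has entries at most $2jnR/k$ in absolute value, so its norm is at most $2jnR$. The terms with $u\in\mathcal L\setminus X$ have disjoint supports, so their sum has norm at most $R$. The diagonal matrix $\sum_{u\in X}\gamma_u\operatorname{diag}(b_u)$ has norm at most $|X|$. By (19), it follows that
$$K=j\rho J+\sum_{u\in X}\gamma_ub_ub_u'+E,\qquad\|E\|=o(k).$$
Put $Y=\sum_{u\in X}b_ub_u'$. Since $J$ is positive semidefinite and $j\ge1$, we obtain, in the semidefinite order,
$$\rho(J-Y)-o(k)I\preceq K\preceq j\rho J+(1-\rho)Y+o(k)I. \tag{21}$$

*6) The largest eigenvalue.* The matrix $Y$ has the same nonzero eigenvalues as $(b_u'b_v)_{u,v\in X}$. The latter has diagonal entries at most $k$ and, by (c), other entries at most $j$. So $\|Y\|\le k+j|X|=(1+o(1))k$, and (21) gives
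$$\lambda_{\max}(K)\le\big(1+(j-1)\rho+o(1)\big)k=(C+j-1+o(1))\,\rho k. \tag{22}$$

*7) The smallest eigenvalue.* Let $\hat Y_{il}=\min(Y_{il},1)$. The entries of $Y$ are nonnegative integers, so
$$\sum_{i,l}(Y_{il}-\hat Y_{il})^2\le\sum_{i,l}Y_{il}(Y_{il}-1)=\sum_{\substack{u,v\in X\\u\ne v}}(b_u'b_v)^2\le j^2|X|^2 .$$
Thus $\|Y-\hat Y\|=o(k)$.

The entries of $J-\hat Y$ lie in $[0,1]$. For a unit vector $z$ with positive and negative parts $z^+,z^-$, we therefore have
$$z'(J-\hat Y)z\ge-2\|z^+\|_1\|z^-\|_1\ge-\tfrac12\|z\|_1^2\ge-k/2 .$$
This is the bound of Zhan [20] that is also used in [1]. By (21),
$$\lambda_{\min}(K)\ge-\big(\tfrac12+o(1)\big)\rho k. \tag{23}$$

*8) Normalization.* We have $H_T=D^{-1/2}KD^{-1/2}$, where $D=\operatorname{diag}(d_i)_{i\in T}$ and every $d_i$ is $(1+o(1))\rho\sqrt{jN}$. So (22) and (23) give (8).

After the deletions in statement 3, the new matrix $H_T$ lies entrywise between 0 and $K/d_{\min}$. Its largest eigenvalue is at most $\lambda_{\max}(K)/d_{\min}$, by the Perron–Frobenius theorem. This proves statement 3. ■
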